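# A Square-Root Law for Producer Side A/B Testing in a Two-sided Marketplace

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer side A/B test of a recommender system must merge two rankings that compete for the same slots. Existing merges are judged by the ranks they assign. We ask how accurately any design can estimate the effect of a full launch. We consider $n$ producers, each with at most one item per session and at most $m$ expected impressions. Sessions have at most $L$ slots and arrive as a Poisson process. A producer's response is an arbitrary bounded, noisy function of its impression counts in $D$ categories. We propose a design, DROP, which needs no knowledge of the network and has mean squared error $O\big((\sqrt{Dm}\log^{3/2}n+LD\log^2 n)/n\big)$. For large $m$ and $D\le m/\log m$, every design has worst-case error at least of order $\min\{1,\sqrt{Dm/\log m}/n\}$. This is the exact minimax order if, in addition, the arrival rates are known and $L\le m^{1/4}$. In contrast, designs that resolve conflicts by reordering items, including UniCoRn, have worst-case error at least of order $\min\{1,m/(n\log m)\}$, even with two slots and two categories. The gain comes from deleting the loser of each conflict, since a producer cannot tell a deleted impression from a session that never took place.

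## 1 Introduction

A change to a ranking model affects the sellers and content creators whose items are ranked. Before launching it, a platform would like to know how these producers will respond. An ordinary A/B test does not answer this question, because producers compete for slots. What one producer experiences depends on the treatment of the others.

Ha-Thuc et al. [1] proposed giving each producer in the test the position it would have if its own ranker were used for everybody. Two producers may then claim the same slot, and they keep such conflicts rare by enrolling few producers. Nandy, Venugopalan, Lo and Chatterjee [2] introduced UniCoRn, which handles conflicts at any ramp size, needs no knowledge of the producer-consumer network, and with full mixing minimizes the squared rank error. They point out that rank accuracy does not control the error of the estimated treatment effect without assumptions on the response. Wang and Ba [3] refined the tie-breaking for responses that factor into item utility and position attention. Other approaches model the propagation of the treatment [4] or the recommender's choices [5].

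A separate literature allows arbitrary responses on a known network. Cluster randomization [6] and the Conflict Graph Design [7] give some units exactly the exposure they would have after a launch. The latter has variance $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of a graph of incompatible exposures. Minimax theory for such experiments is developed in [8, 9]. A producer with $m$ impressions can conflict with $m$ others, so this approach suggests an error of order $m/n$. That is no guarantee at all once $m$ exceeds $n$.

In this work, we show that **with Poisson traffic and responses that depend on impression counts, the price of interference grows as $\sqrt m$ rather than $m$**, up to logarithmic factors, for fixed $L$ and $D$. *The key idea is that exposure only has to be nearly right in distribution. If a fraction $q$ of the producers is enrolled, each loses about $qm$ impressions to conflicts. Exact exposure needs $qm\lesssim1$, but a loss of $qm\lesssim\sqrt m$ is within the natural fluctuation of the traffic.*

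Two further steps are needed. First, the loser of a conflict must be removed from the list. Moving it to another slot can give it an experience that it would never have after a launch. Second, a loss of order $\sqrt m$ still leaves a constant bias. We remove this bias by settling conflicts with random priorities and extrapolating to the top priority. The main technical result is that the extrapolation works uniformly over all bounded responses and all networks, including those where a few rivals cause most of a producer's conflicts.

Several ingredients have precedents. Sparse enrollment is from [1], and resolving conflicts by an ordering is used in [7]. Cortez, Eichhorn and Yu [10] extrapolate in the treatment probability under a low-degree outcome model. Extrapolation of Poisson mixtures goes back to Good and Toulmin [11], and our use of Chebyshev polynomials follows the tradition of [12]. The scale $\sqrt m$ is analogous to the square-root law of covert communication [13].

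Our contributions, all in the model of Section 2, are the following:

- A network-free design and estimator with a finite-sample error bound for the launch effect. No smoothness, monotonicity or additivity of the response is assumed (Theorem 1).
- A lower bound for all designs and estimators, and the exact minimax order for known arrival rates, when $D$ and $L$ are not too large relative to $m$ (Theorem 2).
- A proof, for one slot, one category and $\log^4n\le m\le n$, that our design is within a factor $O(\log^2m)$ of the best network-free procedure (Theorem 3).
- A proof that the square-root law fails without deletion, and also without random traffic (Theorem 4).

Section 2 sets up the problem. Section 3 presents the design and its guarantees, Section 4 compares it with existing methods, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Problem setup

There are $n\ge3$ producers, a control ranker ($z=0$) and a treatment ranker ($z=1$). A producer has at most one item in a session, so we identify the item with its producer.

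**Notation and terminology**: A *session class* $s$ specifies a set of candidate producers, at most $L$ slots, and two *counterfactual slates* $\sigma_0^s,\sigma_1^s$. Here $\sigma_z^s(r)$ is the candidate that ranker $z$ puts in slot $r$, and no candidate occurs twice in one slate. The class also gives each slot a *category* $t\in\{1,\dots,D\}$, such as its position, the consumer's segment or the day.

The numbers of sessions of the different classes in the experiment window are independent Poisson variables with arbitrary means $\nu_s$. We call these counts the *traffic*. The rates $\nu$ play the role of the network.

The *exposure* $N_i\in\mathbb Z_+^D$ counts the impressions of producer $i$ in each category. Its response, read at the end of the window, is
$$Y_i=y_i(N_i,\varepsilon_i)\in[0,1].$$
The functions $y_i$ are arbitrary. The noise variables $\varepsilon_i$ are independent of each other, of the traffic and of the design. If the categories are positions, $N_i$ is the producer's histogram of ranks. Both response functions simulated in [2] are functions of this histogram.

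For $\lambda\in\mathbb R_+^D$, write $|\lambda|=\sum_t\lambda_t$, and let $\mathrm{Poi}(\lambda)$ have independent Poisson coordinates. Put
$$f_i(N)=\mathbb E\,y_i(N,\varepsilon_i),\qquad F_i(\lambda)=\mathbb E f_i(\mathrm{Poi}(\lambda)).$$
If ranker $z$ serves every session, then $N_i\sim\mathrm{Poi}(\mu_i^z)$ for some vector $\mu_i^z$. We assume $|\mu_i^z|\le m$ for all $i,z$, where $m\ge1$ is known. The *launch effect* is
$$\tau=\frac1n\sum_{i=1}^n\{F_i(\mu_i^1)-F_i(\mu_i^0)\}.$$

For $j\ne i$, let $a^z_{ijt}$ be the expected number of slots of category $t$ that ranker $z$ gives to $i$ and ranker $1-z$ gives to $j$. The vectors $a_{ij}^z$ satisfy $a_{ij}^z=a_{ji}^{1-z}$, and
$$\sum_{j\ne i}a^z_{ij}\le\mu_i^z\ \text{ coordinatewise},\qquad\sum_{i\ne j}|a_{ij}^z|\le m.\tag{1}$$

**Design accuracy**: We judge a design by the error of the resulting estimate of $\tau$.

**Definition 1.** A *design* is a randomized rule that fills each slot with a candidate of its session or leaves it blank, and shows no candidate twice in a session. It may look at the entire traffic in advance, but not at the responses. A *procedure* is a design together with an estimator $\hat\tau$, which is a function of the traffic, the design's randomness and the responses.

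**Definition 2.** For given $n,m,L,D$, the minimax risks with unknown and with known rates are
$$\mathcal R=\inf_{\text{procedure}}\ \sup_{\nu,\,y}\ \mathbb E(\hat\tau-\tau)^2,\qquad\mathcal R^{\rm known}=\sup_\nu\ \inf_{\text{procedure}}\ \sup_y\ \mathbb E(\hat\tau-\tau)^2.$$

Clearly $\mathcal R^{\rm known}\le\mathcal R$. Allowing foresight makes our lower bounds stronger, while the designs we construct handle one session at a time. Throughout, $c,C,m_0,n_0$ are positive absolute constants, and logarithms are natural.

## 3 DROP: Deletion by Random Order of Priority

### 3.1 The DROP algorithm

The design has one parameter, the ramp fraction $q\le1/2$.

**Algorithm 1: DROP($q$)**

1. Independently for each producer, draw an arm $Z_i\sim\mathrm{Bernoulli}(1/2)$ and an independent priority $U_i\sim\mathrm{Uniform}[0,1]$. Producer $i$ is *enrolled* if $U_i\le q$. These draws are kept for the whole window.
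2. In each session $s$:
   - (a) An enrolled producer $i$ claims its slot in $\sigma^s_{Z_i}$, if it has one.
   - (b) Each claimed slot goes to the claimant with the smaller $U_i$. A losing claimant is not shown in this session.
   - (c) Each unclaimed slot goes to its control occupant, if that producer is not enrolled.
   - (d) The remaining slots go to unenrolled candidates not yet shown. They stay blank if there are none.

For example, let the control slate be $(a,b,c)$ and the treatment slate be $(b,a,d)$. Suppose that only $a$ and $b$ are enrolled, with $Z_a=0$, $Z_b=1$ and $U_b<U_a$. Both claim the first slot, and $b$ wins it. Using $d$ as the replacement, the consumer sees $(b,d,c)$.

An enrolled producer thus appears in its counterfactual slot or not at all. Each slot differs from the control slate with probability at most $2q$.

### 3.2 Estimating the launch effect

A producer with priority $0$ would win every conflict and have exactly its launch exposure. We extrapolate to this priority. Let $P_l$ be the Legendre polynomials, normalized by $P_l(1)=1$. For an integer $k\ge1$, define
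$$K(u)=\frac{1_{\{u\le q\}}}{q}\sum_{l=0}^{k-1}(2l+1)P_l\Big(1-\frac{2u}q\Big),\qquad W_i=2(2Z_i-1)K(U_i),$$
and
$$\hat\tau=\frac1n\sum_{i=1}^nW_iY_i.\tag{2}$$
This is a weighted difference between the arms. It uses no session logs.

### 3.3 Theoretical results

We first bound the error of DROP, and then show how little any other procedure can gain.

**Theorem 1 (Accuracy of DROP).** *Let $k=\lceil\log n\rceil$ and $q=\min\{\frac12,\frac1{40}\sqrt{k/(Dm)}\}$. For all rates and responses in the model of Section 2, Algorithm 1 and the estimator (2) satisfy*
$$\mathbb E(\hat\tau-\tau)^2\le C\,\frac{\sqrt{Dm}\,\log^{3/2}n+LD\log^2n}{n}.$$

For fixed $L$ and $D$, the estimator is consistent whenever $m=o(n^2/\log^3n)$. This includes marketplaces in which every pair of producers competes many times.

**Theorem 2 (Minimax rate).** *Let $m\ge m_0$ and $D\le m/\log m$. For every $L\ge1$,*
$$\mathcal R\ge\mathcal R^{\rm known}\ge c\,\min\Big\{1,\ \frac1n\sqrt{\frac{Dm}{\log m}}\Big\}.$$
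*If also $L\le m^{1/4}$, then*
$$\mathcal R^{\rm known}\le C\,\min\Big\{1,\ \frac1n\sqrt{\frac{Dm}{\log m}}\Big\}.$$

The lower bound holds even for noiseless responses that increase with exposure. When its conditions hold and $L^2D\le m$, DROP with $\hat\tau$ clipped to $[-1,1]$ is minimax optimal up to logarithmic factors. The upper bound in Theorem 2 comes from a different design, which uses the rates.

Knowledge of the network is therefore worth at most logarithmic factors in the worst case over this range. The next result shows that it does have some value.

**Theorem 3 (The price of not knowing the network).** *Let $L=D=1$, $n\ge n_0$ and $\log^4n\le m\le n$. Then*
$$c\,\frac{\sqrt m\,\log^{3/2}n}{n\log^2m}\le\mathcal R\le C\,\frac{\sqrt m\,\log^{3/2}n}{n}.$$

In this range, $\mathcal R/\mathcal R^{\rm known}\ge c(\log n/\log m)^{3/2}$. If $m$ is also bounded by a power of $\log n$, the factor $\log^{3/2}n$ in Theorem 1 is necessary up to $O((\log\log n)^2)$.

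## 4 Comparison with existing methods

Call a design a *reranking* if, whenever the two counterfactual slates contain the same set of items, it shows a permutation of that set.

UniCoRn is a reranking for every value of its mixing parameter, and so are the rank-based merges of [1, 3]. Indeed, both rankers put the common set ahead of all other candidates, and merging by rank preserves this. Any design that serves each session with one of the two slates is also a reranking. This covers consumer side and cluster randomization.

**Theorem 4 (Deletion and random traffic are both needed).** *Let $m\ge m_0$.*

1. *Let $L=D=2$, with positions as categories. There are rates for which every reranking design, with any estimator, has worst-case mean squared error at least $c\min\{1,m/(n\log m)\}$, even if the rates are known.*
2. *Let $L=D=1$, and replace the Poisson counts by deterministic counts, both in the experiment and in the definition of $\tau$. There is a known traffic, with at most $m$ impressions per producer, for which every procedure has worst-case mean squared error at least $c\min\{1,m/n\}$.*

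For instance, take two slots, positions as categories, and $m=n^{3/2}$. No choice of ramp, tie-breaking rule or estimator makes a reranking design uniformly consistent. DROP has mean squared error $O(n^{-1/4}\log^{3/2}n)$.

## 5 Discussion

Conflicts between counterfactual rankings cannot be avoided, but their cost depends on what happens to the loser. Minimizing rank error favors moving it to a nearby slot. For estimating a launch effect with unrestricted responses, deleting it can be polynomially better.

**Limitations and future work**: Our model excludes bursts of dependent sessions, several items from one producer in a session, and feedback from the experiment to the traffic. Responses depend only on impression counts in the chosen categories. In particular, a producer does not react to sessions in which it was a hidden candidate. The bound $m$ applies to the largest producer, and DROP leaves blanks when it runs out of replacement candidates. We have not optimized constants or evaluated the design empirically.

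Two mathematical questions remain. For unknown rates, our bounds leave a logarithmic gap. Also, the factor $\sqrt D$ in the lower bound uses categories that cannot be exchanged within a session, such as consumer segments. When the categories are just the $L$ positions, our construction gives only the bound for $D=1$, and the optimal dependence on $L$ is open.

## A Appendix

### A.1 Standard tools

We use the convention $0/0=0$ and the following facts. For (T1)–(T3), see [14].

- **(T1)** (Efron–Stein.) If $\Phi$ is a function of independent variables $\xi_j$, and $\Phi^j$ does not depend on $\xi_j$, then $\operatorname{Var}\Phi\le\sum_j\mathbb E(\Phi-\Phi^j)^2$.
- **(T2)** (Poisson Poincaré inequality.) If $N\sim\mathrm{Poi}(\lambda)$, then $\operatorname{Var}\phi(N)\le\sum_t\lambda_t\,\mathbb E\{\phi(N+\mathbf e_t)-\phi(N)\}^2$, where $\mathbf e_t$ is the $t$-th unit vector.
- **(T3)** If $X$ is Poisson with mean $\mu$ and $0\le x\le\mu$, then $\mathbb P(X\le\mu-x)\le e^{-x^2/(2\mu)}$ and $\mathbb P(X\ge\mu+x)\le e^{-x^2/(4\mu)}$. The first bound also holds for a Gamma variable with shape $\mu$ and rate $1$.
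- **(T4)** If $X_1,\dots,X_n$ are functions of independent variables, each of which is an argument of at most $L$ of them, then $\operatorname{Var}\sum_iX_i\le L\sum_i\operatorname{Var}X_i$. Indeed, each nonconstant component in the Hoeffding decomposition of the sum has at most $L$ nonzero summands, and Cauchy–Schwarz applies to each component.

### A.2 Poisson smoothing

Let $f:\mathbb Z_+^D\to[0,1]$ and $F(\lambda)=\mathbb Ef(\mathrm{Poi}(\lambda))$. With $N\sim\mathrm{Poi}(\lambda)$, we have $\partial_tF(\lambda)=\mathbb E\{f(N+\mathbf e_t)-f(N)\}$. Hence derivatives of order $l$ are at most $2^l$ in absolute value.

The one-dimensional Poisson probabilities satisfy $\sum_xp_{\lambda+\alpha}(x)p_{\lambda+\beta}(x)/p_\lambda(x)=e^{\alpha\beta/\lambda}$. Differentiating $l$ times in each of $\alpha,\beta$ at zero gives $\sum_x(\partial_\lambda^lp_\lambda(x))^2/p_\lambda(x)=l!/\lambda^l$. Multiply these identities over the coordinates and apply Cauchy–Schwarz to $f-\frac12$. For $l\ge1$, this gives
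$$|\partial_{t_1}\cdots\partial_{t_l}F(\lambda)|\le\frac12\sqrt{\frac{l!}{\lambda_{t_1}\cdots\lambda_{t_l}}}.\tag{3}$$
Integrating the case $l=1$ one coordinate at a time shows that, for $0\le a\le\lambda$,
$$|F(\lambda-a)-F(\lambda)|\le\sum_t\big(\sqrt{\lambda_t}-\sqrt{\lambda_t-a_t}\big)\le\sum_t\frac{a_t}{\sqrt{\lambda_t}}.\tag{4}$$

The next lemma bounds the total size of all interactions of order $k$ among a producer's rivals.

**Lemma 1.** *Let finitely many vectors $a_j\in\mathbb R_+^D$ satisfy $\sum_ja_j\le\lambda$, where $|\lambda|\le m$. Define*
$$\Delta_SF(\lambda)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F\Big(\lambda-\sum_{j\in T}a_j\Big).$$
*Then, for every $k\ge1$,*
$$\sum_{|S|=k}|\Delta_SF(\lambda)|\le\big(13\sqrt{Dm/k}\big)^k.$$

*Proof.* Put $x=\sqrt{Dm/k}$. We may assume that there are at least $k$ vectors. We use the formula
$$\Delta_SF(\lambda)=(-1)^{|S|}\int_{[0,1]^S}\Big(\prod_{j\in S}a_j\cdot\nabla\Big)F\Big(\lambda-\sum_{j\in S}\theta_ja_j\Big)\,d\theta.\tag{5}$$

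If $kD\ge m$, then $m/k\le x$. By (5), $|\Delta_SF|\le2^k\prod_{j\in S}|a_j|$. The sum is therefore at most $(2m)^k/k!\le(2ex)^k$.

If $kD<m$, then $D\le x$. For each $t$, mark the $k$ indices with the largest $a_{jt}$. Call an index *heavy* if it is marked for some $t$, and *light* otherwise. There are at most $kD$ heavy indices. Let $w_t=\sum_{j\text{ light}}a_{jt}$. Any $k$ indices carry at most as much of coordinate $t$ as the $k$ marked for $t$. Hence
$$\lambda_t-\sum_{j\in S}a_{jt}\ge w_t\qquad\text{whenever }|S|=k.$$

Suppose $S$ has $h$ heavy and $l=k-h$ light indices. Expand the heavy differences into $2^h$ terms, and apply (5) and (3) to the light differences in each term. All arguments of $F$ are at least $w$ coordinatewise, so
$$|\Delta_SF(\lambda)|\le2^h\sqrt{l!}\prod_{j\in S\text{ light}}\ \sum_t\frac{a_{jt}}{\sqrt{w_t}}.$$
This also holds for $l=0$, since $|F|\le1$. The factors in the product sum, over all light $j$, to $\sum_t\sqrt{w_t}\le\sqrt{Dm}$. Consequently,
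$$\sum_{|S|=k}|\Delta_SF|\le\sum_{h+l=k}\frac{(2kD)^h}{h!}\,\frac{(Dm)^{l/2}}{\sqrt{l!}}\le x^k\sum_{h+l=k}\frac{(2k)^h}{h!}\sqrt{\frac{k^l}{l!}}\le x^ke^{2k}e^{k/2}.$$
Finally, $e^{5/2}<13$. ∎

### A.3 Proof of Theorem 1

Write $\xi_i=(Z_i,U_i)$ and $a_{ij}=a_{ij}^{Z_i}$. Let
$$B_{ij}=1\{Z_j\ne Z_i,\ U_j<\min(U_i,q)\}$$
indicate that $j$ blocks $i$. Given $\xi=(\xi_1,\dots,\xi_n)$, an enrolled producer has exposure
$$N_i\sim\mathrm{Poi}(\lambda_i),\qquad\lambda_i=\mu_i^{Z_i}-\sum_{j\ne i}B_{ij}a_{ij}.\tag{6}$$
Unenrolled producers have $W_i=0$, so their exposures play no role.

**Step 1 (The weights).** By orthogonality of the Legendre polynomials, $\int Kp=p(0)$ for every polynomial $p$ of degree less than $k$. In particular, $\int K^2=K(0)=k^2/q$. The Christoffel–Darboux formula gives
$$uK(u)=\tfrac k2(P_{k-1}-P_k)(1-2u/q)\quad\text{on }[0,q].$$
Since $K$ is orthogonal to $P_k(1-2u/q)$, we get $\int uK(u)^2du=k/2$. Put $V_i=\sqrt{U_i}\,|W_i|$. These identities and Cauchy–Schwarz give
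$$\mathbb EW_i^2=4k^2/q,\qquad\mathbb E|W_i|\le2k,\qquad\mathbb EV_i^2=2k,\qquad(\mathbb EV_i)^2\le2kq.\tag{7}$$

**Step 2 (Bias).** Fix $i,z$, and let $g(u)=\mathbb E(Y_i\mid Z_i=z,U_i=u)$ for $u\le q$. Under this conditioning, the $B_{ij}$ are independent Bernoulli$(u/2)$ variables. By (6), $g$ is a polynomial with $g(0)=F_i(\mu_i^z)$. The expectation is affine in each Bernoulli parameter separately, so
$$\frac{g^{(k)}(u)}{k!}=2^{-k}\sum_{|S|=k}\mathbb E\,\Delta_SF_i\Big(\mu_i^z-\sum_{j\notin S}B_{ij}a_{ij}\Big)=(2-u)^{-k}\,\mathbb E\sum_{\substack{|S|=k\\B_{ij}=0\ \forall j\in S}}\Delta_SF_i(\lambda_i).$$
The second equality holds because the event $\{B_{ij}=0\ \forall j\in S\}$ has probability $(1-u/2)^k$ and is independent of the other $B_{ij}$.

By (1), the vectors $a_{ij}$ with $B_{ij}=0$ sum to at most $\lambda_i$. Lemma 1 gives $|g^{(k)}(u)|/k!\le(13\sqrt{Dm/k})^k$. By the choice of $q$, the function $g$ is within $3^{-k}$ of its Taylor polynomial of degree $k-1$ on $[0,q]$. Since $\int|K|\le k$, we obtain $|\int Kg-g(0)|\le k3^{-k}$. Now $\mathbb EW_iY_i$ is the difference of $\int Kg$ between the two arms. Hence
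$$|\mathbb E\hat\tau-\tau|\le2k3^{-k}\le2k/n.\tag{8}$$

**Step 3 (Variance due to the assignment).** We will repeatedly use two observations. If $X\ge0$ does not depend on $\xi_j$, then, since $q\le1/2$,
$$\mathbb EX\le2\,\mathbb E\big(X1_{\{U_j>q\}}\big).\tag{9}$$
Also, for every $\xi$,
$$\sum_{j\ne i:\ U_j>q}a_{ij}\le\lambda_i.\tag{10}$$

Let $\Phi=\mathbb E(n\hat\tau\mid\xi)=\sum_iW_iF_i(\lambda_i)$. The vector $\lambda_i^j=\lambda_i+B_{ij}a_{ij}$ does not depend on $\xi_j$, and it equals $\lambda_i$ if $U_j>q$. Put $\Phi^j=\sum_{i\ne j}W_iF_i(\lambda_i^j)$. By (4),
$$|\Phi-\Phi^j|\le|W_j|+\sum_{i\ne j}|W_i|1_{\{U_j<U_i\}}\eta_{ij},\qquad\eta_{ij}=\min\Big\{1,\sum_t\frac{a_{ijt}}{\sqrt{\lambda^j_{it}}}\Big\}.$$
Apply (T1), expand the square of the sum, and integrate over $U_j$ using $\min(U_i,U_l)\le\sqrt{U_iU_l}$. This gives
$$\operatorname{Var}\Phi\le\frac{8nk^2}q+2\sum_j\mathbb E\Big(\sum_{i\ne j}V_i\eta_{ij}\Big)^2.\tag{11}$$

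For the diagonal terms, use $\eta_{ij}^2\le\eta_{ij}$, followed by (9), (10) and (7). For each $i$,
$$\sum_{j\ne i}\mathbb EV_i^2\eta_{ij}^2\le2\,\mathbb E\Big(V_i^2\sum_t\sqrt{\lambda_{it}}\Big)\le4k\sqrt{Dm}.$$

For the off-diagonal terms, put $\alpha_{ij}=|a^0_{ij}|+|a^1_{ij}|$ and $r_{ij}=\sum_ta_{ijt}/\lambda^j_{it}$. By (1), $\sum_i\alpha_{ij}\le2m$. Cauchy–Schwarz gives $\eta_{ij}^2\le\alpha_{ij}r_{ij}$, and so $2\eta_{ij}\eta_{lj}\le\alpha_{lj}r_{ij}+\alpha_{ij}r_{lj}$. The off-diagonal terms therefore sum to at most
$$\sum_{i,j,l\text{ distinct}}\alpha_{lj}\,\mathbb E(V_iV_lr_{ij}).$$
Replacing $B_{il}$ by $1$ can only increase $r_{ij}$, and the result depends on neither $\xi_j$ nor $\xi_l$. We may then factor out $\mathbb EV_l$ and apply (9) to both $j$ and $l$:
$$\mathbb E(V_iV_lr_{ij})\le4\,\mathbb EV_l\cdot\mathbb E\Big(V_i1_{\{U_j,U_l>q\}}\sum_t\frac{a_{ijt}}{\lambda_{it}-a_{ilt}}\Big).$$

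Fix $\xi,i,t$, and sum $\alpha_{lj}a_{ijt}/(\lambda_{it}-a_{ilt})$ over distinct unenrolled $j,l\ne i$. By (10), the indices $l$ with $a_{ilt}\le\lambda_{it}/2$ contribute at most $\sum_j(2a_{ijt}/\lambda_{it})\cdot2m\le4m$. At most one other $l$ exists. It contributes at most $2m$, because $\alpha_{lj}\le2m$ and $\sum_{j\ne l}a_{ijt}\le\lambda_{it}-a_{ilt}$.

By (7), the off-diagonal total is at most $n\cdot4\cdot2kq\cdot6mD$. Thus (11) becomes
$$\operatorname{Var}\Phi\le n\big(8k^2/q+8k\sqrt{Dm}+96kqDm\big).\tag{12}$$

**Step 4 (Variance due to the traffic and noise).** Condition on $\xi$. Let $\gamma_{ij}$ be the part of $\lambda_i$ that comes from classes in which $j$ occurs in at least one counterfactual slate. Put $\rho_{ij}=\sum_t\gamma_{ijt}/\lambda_{it}$. Two slates contain at most $2L$ producers, so $\sum_{j\ne i}\rho_{ij}\le2LD$.

Let $i\ne j$ be enrolled, and let $\mathcal G$ consist of the counts of the classes whose two slates together contain both. Given $\mathcal G$, the responses $Y_i,Y_j$ depend on disjoint sets of independent variables. Hence
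$$|\operatorname{Cov}(Y_i,Y_j\mid\xi)|\le\tfrac12(v_{ij}+v_{ji}),\qquad v_{ij}=\operatorname{Var}\{\mathbb E(Y_i\mid\mathcal G,\xi)\mid\xi\}.$$

We have $\mathbb E(Y_i\mid\mathcal G,\xi)=\phi(N')$, where $N'\sim\mathrm{Poi}(\gamma_{ij})$ and $\phi(x)=\mathbb Ef_i(x+\mathrm{Poi}(\lambda_i-\gamma_{ij}))$. Applying (3) with $l=1$ to $f_i(x+\cdot)$ gives
$$|\phi(x+\mathbf e_t)-\phi(x)|\le\tfrac12(\lambda_{it}-\gamma_{ijt})^{-1/2}.$$
If $\gamma_{ijt}\le\lambda_{it}/2$ for all $t$, then (T2) gives $v_{ij}\le\rho_{ij}/2$. Otherwise, $v_{ij}\le1/4\le\rho_{ij}/2$ as well.

Unenrolling $j$ adds $B_{ij}a_{ij}$ to both $\gamma_{ij}$ and $\lambda_i$. This can only increase $\rho_{ij}$, and the result does not depend on $\xi_j$. Factoring out $\mathbb E|W_j|$ and applying (9) gives
$$\mathbb E(|W_iW_j|v_{ij})\le\mathbb E|W_j|\cdot\mathbb E(|W_i|\rho_{ij}).$$
Summing over $i\ne j$ and adding the diagonal terms, we get
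$$\mathbb E\operatorname{Var}(n\hat\tau\mid\xi)\le n\big(4k^2/q+8k^2LD\big).\tag{13}$$

Finally, $k^2/q\le2k^2+40k^{3/2}\sqrt{Dm}$ and $kqDm\le k^{3/2}\sqrt{Dm}$. The theorem follows from (8), (12) and (13). ∎

### A.4 Proof of Theorem 2

We start with a lemma that will also give Theorem 4. Fix an integer $1\le d\le n/2$. A *block marketplace* has $\lfloor n/(2d)\rfloor$ disjoint blocks, each with two *sides* $A$ and $B$ of $d$ producers. The candidates of a session are one $a\in A$ and one $b\in B$ from the same block. Leftover producers have response zero. We call control the *own ranker* of side $A$, and treatment the own ranker of side $B$.

**Lemma 2.** *Fix a block marketplace, a class of designs, and a set $\mathcal T$ of exposure vectors. Suppose that:*

1. *For each producer in a block, $\mathbb P(N_i\in\mathcal T)$ is at least $3/4$ when its own ranker is launched, and at most $1/4$ when the other ranker is launched.*
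2. *For each block, with probability at least $1/2$ over the traffic, no design in the class can give an exposure in $\mathcal T$ to members of both sides.*

*Then every design in the class, with any estimator, has mean squared error at least $d/(128n)$ for some responses.*

*Proof.* Give each side an independent fair bit $\theta$, and let its members respond with $Y_i=\theta1_{\{N_i\in\mathcal T\}}$. By condition 1, $\tau$ is a linear combination of the bits, with coefficients at least $d/(2n)$ in absolute value.

The exposures are independent of the bits. Given the data, a side's bit is revealed if some member has exposure in $\mathcal T$, and the other bits remain independent and fair. By condition 2, the expected number of unrevealed bits is at least $\frac12\lfloor n/(2d)\rfloor\ge n/(8d)$. The Bayes risk is therefore at least $\frac n{8d}\cdot\frac14\cdot\frac{d^2}{4n^2}$. ∎

**Lower bound.** Let $M=m/(1024\log m)$, which is at least $1$ for $m\ge m_0$. Put
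$$D'=\min\{D,\lfloor M\rfloor,\lfloor n/2\rfloor\},\qquad h=\Big\lfloor\min\Big\{\sqrt{M/D'},\ \frac n{2D'}\Big\}\Big\rfloor\ge1,\qquad d=D'h.$$
Then $d\le n/2$ and $D'h^2\le M$. Also, $d\ge D'$ and $d\ge\frac12\min\{\sqrt{MD'},n/2\}$. Since $D\le m/\log m$, each of the three possible values of $D'$ gives
$$d\ge c\min\{n,\sqrt{Dm/\log m}\}.$$

Index each side of a block by $\{1,\dots,d\}$. For each pair $(a,b)$, create a single-slot class with rate $\nu=m/d$. Its control occupant is $a$, its treatment occupant is $b$, and its category is $1+((a+b)\bmod D')$. Each producer has $h$ rivals in each of $D'$ categories. Take
$$\mathcal T=\{N:\ N_t\ge h\nu-\nu/8\text{ for all }t\le D'\}.$$

Call a block *regular* if every pair has more than $\nu/2$ sessions, and every producer's number of sessions in every category $t\le D'$ is within $\nu/8$ of $h\nu$. We have $\nu/h\ge1024\log m$ and $d\le m$. By (T3), a block fails to be regular with probability at most
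$$5d^2e^{-\nu/(256h)}\le5/m^2\le1/4.$$

Condition 1 follows, since a producer has no impressions under the other ranker. For condition 2, suppose that $a$ and $b$ both have exposure in $\mathcal T$ in a regular block. Each then loses at most $\nu/4$ sessions in the category of the pair $(a,b)$. But they share more than $\nu/2$ sessions, and each of these is lost by at least one of them. This is a contradiction, so Lemma 2 applies.

**Upper bound.** Let the rates be known, and write $\mu_i=\mu_i^1$. Define
$$w_{ij}=\sum_{t:\,\mu_{it}>0}a^1_{ijt}\Big(\frac2{\mu_{it}}+\frac4{\sqrt{\mu_{it}\log m}}\Big),\qquad I_j=\sum_{i\ne j}w_{ij},\qquad\Theta=2D+4\sqrt{\frac{Dm}{\log m}}.$$
By (1), $\sum_jw_{ij}\le\Theta$, and so $\sum_jI_j\le n\Theta$.

Independently make each producer $j$ a *holdout*, indicated by $H_j=1$, with probability $p_j=1/(4\Theta+I_j)\le1/8$. In each slot, show the control occupant if it is a holdout. Otherwise, show the treatment occupant if it is not a holdout. In the remaining case, leave the slot blank.

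*The control mean.* A holdout has exactly its control exposure. Its response equals its response $Y_i^0$ under a control launch with the same traffic and noise, and these responses are independent of $H$. Thus $\hat\theta_0=n^{-1}\sum_iH_iY_i/p_i$ is unbiased for $n^{-1}\sum_iF_i(\mu_i^0)$. Conditioning on the $Y_i^0$ and using (T4) gives
$$\operatorname{Var}(n\hat\theta_0)\le\sum_i1/p_i+Ln\le n(5\Theta+L).$$

*The treatment mean.* Given $H$, a non-holdout has exposure $\mathrm{Poi}(\mu_i-x_i)$, where $x_i=\sum_jH_ja^1_{ij}$. Put
$$\phi_i=(1-H_i)\Big(1-\sum_{j\ne i}H_jw_{ij}\Big)_+,\qquad\pi_i=\mathbb E\phi_i\ge\frac78\cdot\frac34>\frac12.$$
If $\phi_i>0$, then $x_{it}\le\mu_{it}/2$ for all $t$, and $\sum_tx_{it}/\sqrt{\mu_{it}}\le\frac14\sqrt{\log m}$. In this case, let $\Lambda_i$ be the likelihood ratio of $\mathrm{Poi}(\mu_i)$ to $\mathrm{Poi}(\mu_i-x_i)$, evaluated at $N_i$. Then
$$\mathbb E(\Lambda_i^2\mid H)=\exp\Big(\sum_t\frac{x_{it}^2}{\mu_{it}-x_{it}}\Big)\le m^{1/8}.$$
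Set $\Lambda_i=0$ if $\phi_i=0$, and define $\hat\theta_1=n^{-1}\sum_i\phi_i\Lambda_iY_i/\pi_i$. We have
$$\mathbb E(n\hat\theta_1\mid H)=\sum_i\phi_iF_i(\mu_i)/\pi_i,$$
so $\hat\theta_1$ is unbiased for $n^{-1}\sum_iF_i(\mu_i^1)$.

Setting $H_j$ to zero changes the last display by at most $2(1+I_j)H_j$. By (T1), its variance is at most $4\sum_jp_j(1+I_j)^2\le4n(1+\Theta)$. By (T4), $\operatorname{Var}(n\hat\theta_1\mid H)\le4nLm^{1/8}$.

Therefore $\hat\theta_1-\hat\theta_0$ is unbiased for $\tau$, with variance at most $C(\Theta+Lm^{1/8})/n$. Under the stated conditions on $D$ and $L$, this is at most $C\sqrt{Dm/\log m}/n$. The estimator $0$ has risk at most $1$, which completes the proof. ∎

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1. For $m\ge n^{1/200}$, the lower bound follows from Theorem 2. So assume $\log^4n\le m<n^{1/200}$. All limits below are as $n\to\infty$, uniformly in this range. Put
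$$k=\Big\lfloor\frac{\log n}{100}\Big\rfloor,\qquad\beta=\sqrt{mk},\qquad\omega=\beta\,\frac{\log^2(2m)}{k^2}.$$
For large $n$, we have $\log(2m)\le k$ and $\sqrt k\log^2(2m)\le\omega\le\beta=o(m)$. It suffices to prove $\mathcal R\ge cm/(n\omega)$.

We will construct responses that are informative only for producers who lose fewer than $\omega$ impressions. We then show that no design has many such producers on both sides of the market.

**Step 1 (A prior on the rates).** Take disjoint sets $A,B$ of $n'=\lfloor n/2\rfloor$ producers. Each pair $(a,b)\in A\times B$ has a single-slot class with candidates $\{a,b\}$, control occupant $a$ and treatment occupant $b$. Its rate is $\nu_{ab}=Gp_ap'_b$. Here $G$ is Gamma with shape $n'm/2$ and rate $1$, the vectors $p,p'$ are Dirichlet with all parameters $m/2$, and the three are independent.

The total rates $\mu_a=Gp_a$, $a\in A$, are independent Gamma variables with shape $m/2$ and rate $1$. The same holds for $\mu_b=Gp'_b$, $b\in B$. By the Chernoff bound, all these rates lie in $[m/4,m]$ with probability at least $1-2ne^{-cm}=1-o(1)$. On this event, the marketplace belongs to our model.

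Let $M_i$ be the number of sessions containing $i$, so that $N_i\le M_i$. The likelihood of the traffic is proportional to
$$\prod_{a}\mu_a^{M_a}e^{-\mu_a}\prod_b(p'_b)^{M_b}.$$
Given the traffic, the variables $2\mu_a$, $a\in A$, are therefore independent and Gamma with shapes $m/2+M_a$ and rate $1$. By symmetry, the same holds within $B$.

**Step 2 (A response that fades after a small loss).** Let $T_k$ be the Chebyshev polynomial, and write
$$Q(x)=\frac{T_k(xe^{\omega/\beta})}{T_k(e^{\omega/\beta})}=\sum_{l=0}^kQ_lx^l.$$
Then $Q(1)=1$ and $|Q|\le1$ on $[0,1]$. For $0\le\epsilon\le1$, we have $T_k(1+\epsilon)\ge\frac12e^{k\sqrt\epsilon}$. Hence $|Q|\le1/m$ on $[0,e^{-\omega/\beta}]$. The Chebyshev recurrence bounds the sum of the absolute coefficients of $T_k$ by $3^k$, so $\sum_l|Q_l|\le(3e)^k\le9^k$.

For $m/4\le N\le m$, put $v=m/2+N$ and $r_l=e^{l/\beta}$, and define
$$\phi(N,\mu)=1_{\{2\mu\ge v-10\beta\}}\sum_{l=0}^kQ_l\,r_l^{\,v}e^{-2(r_l-1)\mu}.$$
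For other $N$, put $\phi=0$. We have $r_l-1\le2k/\beta$ and $r_l^v\le e^{(r_l-1)v}$. Thus
$$|\phi|\le9^ke^{20k}\le n^{0.23}.\tag{14}$$

Let $X$ be Gamma with shape $v+j$ and rate $1$, where $j\ge0$. Direct integration gives $\mathbb E\,r_l^ve^{-(r_l-1)X}=r_l^{-j}$ and
$$\mathbb E\big(r_l^ve^{-(r_l-1)X}1_{\{X<v-10\beta\}}\big)=r_l^{-j}\,\mathbb P\{X<r_l(v-10\beta)\}\le e^{-16k}.$$
For the last inequality, note that $v\le3m/2$ implies $r_l(v-10\beta)\le v-7\beta$. The probability is largest at $j=0$, where (T3) applies.

Let $\psi(N,M)$ be the mean of $\phi(N,\mu_i)$ under the posterior of Step 1 with $M_i=M$. Taking $j=M-N$ above, we obtain
$$\big|\psi(N,M)-Q(e^{-(M-N)/\beta})\big|\le9^ke^{-16k}\le1/m$$
for $m/4\le N\le\min(m,M)$. Consequently, for all $N\le M$,
$$|\psi(N,M)|\le2,\qquad\text{and}\qquad|\psi(N,M)|\le2/m\ \text{ if }M-N\ge\omega.\tag{15}$$
Also, $|\psi(M,M)-1|\le1/m$ for $M\in[m/4,m]$.

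**Step 3 (Few producers have a small loss).** Call $i$ *faithful* if $M_i-N_i<\omega$, and let $u=\lceil128n'\omega/m\rceil$. We claim that, with probability $1-o(1)$, every way of filling the slots leaves at least one side with fewer than $u$ faithful producers.

Each session is lost by at least one of its two candidates. If both sides had $u$ faithful producers, there would be sets $S\subseteq A$ and $S'\subseteq B$ of size $u$ with fewer than $2u\omega$ sessions between them. When all total rates lie in $[m/4,m]$, we have $\nu_{ab}=\mu_a\mu_b/G\ge m/(16n')$. For fixed $S,S'$, the number of such sessions is then Poisson with mean at least $8u\omega$. By (T3), it is below $2u\omega$ with probability at most $e^{-u\omega}$. There are at most $(en'/u)^{2u}\le m^{2u}$ pairs of sets, and $\omega-2\log m\to\infty$. This proves the claim.

**Step 4 (A testing problem).** Fix a procedure that does not know the rates. By Step 3, for at least one side, the event $\mathcal E$ that this side has fewer than $u$ faithful producers has probability at least $2/5$. Suppose the side is $B$. The argument for $A$ is identical, except that $\tau$ changes sign.

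Let $\delta^2=c_1m/(n\omega)$ for a small absolute constant $c_1$. Both of the following hypotheses use the prior of Step 1.

- Under $\mathsf H_0$, all responses are Bernoulli$(1/2)$, so $\tau=0$.
- Under $\mathsf H_1$, each $b\in B$ has a Bernoulli response with mean $f_b(N)=\frac12+\delta\phi(N,\mu_b)$. The other responses are unchanged.

By (14), these means lie in $[0,1]$. Under $\mathsf H_1$, a member of $B$ has no impressions after a control launch, so
$$\tau/\delta=\frac1n\sum_{b\in B}\mathbb E\{\phi(M_b,\mu_b)\mid\mu_b\}.$$
The summands are independent and at most $n^{0.23}$ in absolute value. Their mean is $\mathbb E\psi(M_b,M_b)=1+o(1)$, because $M_b$ has mean $m/2$ and variance $m$. Chebyshev's inequality gives $\tau/\delta\to1/2$ in probability.

The traffic and the design's randomness have the same law under both hypotheses. Given these, Step 1 shows that under $\mathsf H_1$ the responses in $B$ are independent Bernoulli variables with means $\frac12+\delta\psi(N_b,M_b)$. On $\mathcal E$, (15) bounds the conditional chi-squared divergence from $\mathsf H_0$:
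$$1+\chi^2=\prod_{b\in B}\{1+4\delta^2\psi(N_b,M_b)^2\}\le\exp\{16\delta^2(u+n/m^2)\}\le2,$$
provided $c_1$ is small enough. The conditional total variation distance on $\mathcal E$ is thus at most $1/2$. The two error probabilities of any test must sum to at least $\mathbb P(\mathcal E)/2\ge1/5$.

Suppose the procedure has worst-case risk $\epsilon\delta^2$. By Markov's inequality, the test that rejects when $|\hat\tau|>\delta/4$ has error probabilities summing to at most $16\epsilon+64\epsilon+o(1)$. The $o(1)$ term covers rates outside the model and the event $|\tau|<3\delta/8$ under $\mathsf H_1$. Hence $\epsilon\ge1/500$ for large $n$, and $\mathcal R\ge cm/(n\omega)$. ∎

### A.6 Proof of Theorem 4

*Part 1.* Take a block marketplace with $d=\min\{\lfloor m/(3\log m)\rfloor,\lfloor n/2\rfloor\}$. Each pair $(a,b)$ has a two-slot class of rate $m/d$, with control slate $(a,b)$ and treatment slate $(b,a)$. Let $\mathcal T$ be the set of exposures with no impression in the second position.

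A producer's exposure lies in $\mathcal T$ with probability $1$ under its own ranker, and with probability $e^{-m}$ under the other. With probability at least $1-d^2m^{-3}\ge1/2$, every pair in a given block has a session. A reranking design puts one member of the pair in the second position of that session. So members of both sides cannot have exposure in $\mathcal T$, and Lemma 2 gives the bound. The same argument works if spare candidates are added below both slates.

*Part 2.* Take $d=\min\{\lfloor m\rfloor,\lfloor n/2\rfloor\}$. Give each pair $(a,b)$ exactly one single-slot session, with control occupant $a$ and treatment occupant $b$. Let $\mathcal T=\{N:N\ge d\}$.

A producer has $d$ impressions under its own ranker and none under the other. Its exposure lies in $\mathcal T$ only if it wins all its sessions, which two producers on opposite sides of a block cannot both do. The proof of Lemma 2 does not use the Poisson assumption, so the lemma gives the bound. ∎
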